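\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{rem}[thm]{Remark}
\newtheorem{exm}[thm]{Example}
\numberwithin{equation}{section}

\renewcommand{\P}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\para}[1]{\medskip\noindent{\bf #1}}
\newcommand{\step}[1]{\smallskip\noindent{\it #1}}

\begin{document}

\title{A Direct Convergence Proof for the Markov Chain Approximation of a Hybrid Stochastic SIS Model}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives a short proof of the theorem of Tran and Yin on the convergence of value functions for the Markov chain approximation of a controlled SIS diffusion with regime switching. The hypotheses are theirs: the control set is compact, and a continuous nonnegative cost is discounted up to the eradication time. The noise may vanish in any regime. We run the approximation on the Brownian motion and the switching process of the model itself, and compare costs control by control. Weak convergence, relaxed controls, and viscosity solutions are not needed. For the model with vaccination, the same argument gives convergence from each initial state for all but countably many eradication thresholds, and for every threshold satisfying a boundary condition. An example shows that this second model needs some such restriction.
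\end{abstract}

\bigskip
\noindent{\bf Key words.} SIS model; switching diffusion; Markov chain approximation; Skorokhod embedding; exit time.

\bigskip
\noindent{\bf Brief Title.} Direct Convergence Proof for a Hybrid SIS Model

\newpage

\section{Introduction}\label{sec:int}

This paper concerns the convergence of a numerical method for the optimal control of an epidemic in a random environment. In an SIS (susceptible-infected-susceptible) model, recovery gives no immunity, so the infected fraction of the population obeys a single equation. A noisy contact rate was studied in \cite{Gray11}, and parameters driven by a Markov chain in \cite{Gray12}. Tran and Yin \cite{TY} combine the two effects, let a decision maker raise the recovery rate, and minimize a discounted cost up to the time at which the infected fraction falls to a threshold $\xi$. Their main result \cite[Theorem 3.6]{TY} states that the value function $V^h$ of a controlled Markov chain with mesh size $h$ converges to the value function $V$ of the diffusion.

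The argument in \cite{TY} follows the weak convergence method of Kushner and Dupuis \cite{KD}, and refers to Song, Yin, and Zhang \cite{SYZ} for its last step. In that method, one passes to relaxed controls, proves tightness, and identifies the limits by martingale representation. For the opposite inequality, one approximates a nearly optimal control by one that the chain can use. The exit time must also be continuous at the limit paths, which is the tangency problem of \cite[pp.~278--279]{KD}. The analytic method of Barles and Souganidis \cite{BS} requires instead a viscosity characterization of $V$ and a comparison theorem for the boundary value problem. Song and Yin \cite{SY07,SY09} study rates of convergence for problems with exit times by probabilistic methods. The recent work \cite{PR} treats Euler and quantized approximations of nondegenerate switching diffusions on a finite horizon. In the SIS model the noise may be absent in some regimes, and $V$ may jump at the threshold; see Example \ref{ex:jump}.

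We prove the theorem of \cite{TY}, under its original assumptions, from two observations. The first is that a process on the grid can be driven by the given Brownian motion. Each exit of the Brownian motion from a small interval proposes a step in the direction of the exit, and the step is accepted if the exit comes before a deadline. Suitable deadlines reproduce the discounted jump rates of the scheme exactly, for an arbitrary admissible control. Gronwall's inequality then keeps this process close to the diffusion, uniformly in the control. Both inequalities between the value functions follow at once, and no control has to be approximated. The second observation is that $V$ depends continuously on $\xi$. In each regime, either the largest control carries a nearby state across the threshold quickly, or every control needs a long time to approach it. Beyond existence for Lipschitz equations and the strong Markov property, the tools are It\^o's formula and the inequalities of Doob and Gronwall.

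Several ingredients have precedents. Embedding a random walk in Brownian motion is Skorokhod's idea. It was applied to stopping problems by Kifer \cite{Kifer} and by Bayraktar, Dolinsky, and Guo \cite{BDG}, whose embedded trinomial trees are the closest construction to ours that we know. Le\~ao, Ohashi, and de Souza \cite{LOS} discretize control problems along Brownian exit times. Perturbing the boundary to deal with tangency appears in \cite{SY07}. Our estimate in the regimes that can cross the threshold is a classical barrier argument, under the condition used by Bayraktar, Song, and Yang \cite{BSY}. What we add is the acceptance rule, which handles the switching, the discount, and a general control together, and the treatment of the regimes in which the barrier condition fails.

Section \ref{sec:for} states the control problem. Section \ref{sec:alg} describes the scheme and the convergence results. Section \ref{sec:vac} turns to vaccination, Section \ref{sec:ex} contains two examples, and Section \ref{sec:fur} comments on the scope of the method. The proofs of the lemmas and theorems are collected in the appendix.

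\section{Formulation}\label{sec:for}

Fix a filtered probability space $(\Omega,\F,\F(t),\P)$ satisfying the usual conditions. It carries a scalar Brownian motion $w$ and an independent Markov chain $\alpha$ on a finite set $\M$, with generator $\Lambda$. As usual, $(w,\alpha)$ is understood to be Markov with respect to $\{\F(t)\}$. Write $\nu_\ell=-\Lambda_{\ell\ell}$. An admissible control is a progressively measurable process $C$ with values in a set $\U$. The infected fraction solves
\begin{equation}\label{sde}
dI(t)=b(I(t),\alpha(t),C(t))\,dt+g(I(t),\alpha(t))\,dw(t),\qquad I(0)=i,\quad \alpha(0)=\ell,
\end{equation}
where
\[
b(i,\ell,c)=i\big(\lambda_\ell(1-i)-\mu_\ell-\gamma_\ell-c\big),\qquad g(i,\ell)=\sigma_\ell\, i(1-i),\qquad a=g^2 .
\]
We are given a discount rate $\delta>0$, a threshold $\xi\in(0,1)$, and a running cost $F$. The following assumptions of \cite{TY} are in force throughout.

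\begin{itemize}
\item[(A)] The constants $\lambda_\ell,\mu_\ell,\gamma_\ell$ are nonnegative. The set $\U\subset[0,\infty)$ is compact and contains $0$. The function $F$ is continuous and nonnegative on $[0,1]\times\M\times\U$.
\end{itemize}

The constants $\sigma_\ell$ are arbitrary. Extend $b,g,F$ to $i\in\mathbb R$ by their values at the nearest point of $[0,1]$. Let $L\ge1$ be both a bound and a Lipschitz constant in $i$ for $b$ and $g$. Then \eqref{sde} has a unique solution for every admissible control. A solution started in $[0,1]$ remains there, because outside this interval there is no noise and no outward drift.

It is useful to let the threshold vary. Put $\tau_y=\inf\{t\ge0:I(t)\le y\}$ and
\[
J_y(C)=\E\int_0^{\tau_y}e^{-\delta t}F(I(t),\alpha(t),C(t))\,dt,\qquad V_y(i,\ell)=\inf_C J_y(C).
\]
The value function of \cite{TY} is $V=V_\xi$. Since $F\ge0$, the function $y\mapsto V_y(i,\ell)$ is nonincreasing. We write $\|F\|$ for the maximum of $F$. The letter $K$ denotes constants depending only on the data of the problem, and $K_T$ may also depend on $T$.

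\section{Numerical Algorithm}\label{sec:alg}

\subsection{The Approximating Chain}

For $0<h\le1$, let $S_h=\{0,h,\dots,\lceil 1/h\rceil h\}\times\M$. For $(x,\ell)\in S_h$ and $c\in\U$, set
\[
\beta_\pm=\frac{a(x,\ell)}{2h^2}+\frac{b(x,\ell,c)^\pm}{h},\qquad
\Delta t=\frac1{\beta_++\beta_-+\nu_\ell+1/h}\le h,
\]
where $b^\pm=\max\{\pm b,0\}$. One step of the chain takes time $\Delta t$. It leads to $(x\pm h,\ell)$ with probability $\beta_\pm\Delta t$ and to $(x,k)$, $k\ne\ell$, with probability $\Lambda_{\ell k}\Delta t$. Otherwise the state does not change. The outward rates vanish at both ends of the grid. The transition operator is thus $f\mapsto f+\Delta t\,\LL_h^cf$, where
\[
\LL_h^cf(x,\ell)=\sum_\pm\beta_\pm\big[f(x\pm h,\ell)-f(x,\ell)\big]+\sum_{k\ne\ell}\Lambda_{\ell k}\big[f(x,k)-f(x,\ell)\big].
\]
A step begun at time $t$ costs $e^{-\delta t}F(x,\ell,c)\Delta t$, and the chain stops when $x\le\xi$. Let $V^h(x,\ell)$ be the least expected total cost over nonanticipating control sequences. Then $0\le V^h\le e^\delta\|F\|/\delta$, we have $V^h=0$ for $x\le\xi$, and
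\begin{equation}\label{dp}
V^h=\min_{c\in\U}\Big[e^{-\delta\Delta t}\big(V^h+\Delta t\,\LL_h^cV^h\big)+F\Delta t\Big]\qquad\text{for }x>\xi .
\end{equation}
This is the usual Bellman equation. For fixed $h$, the step $\Delta t$ is bounded away from zero, so the right side defines a contraction, and iteration identifies its fixed point with $V^h$.

\begin{rem}
This is the scheme of \cite[(3.5)]{TY}. If $1/h$ is not an integer, its transitions can leave $[0,1]$, which is why $S_h$ then has one node beyond $1$. We count the steps as in the Bellman equation of \cite{TY}. The sum displayed in \cite[(3.2)]{TY} omits the initial term and includes a terminal one. This changes the value by at most $h\|F\|$ and does not affect the limit.
\end{rem}

\subsection{Convergence Results}

The first lemma transfers the discrete problem to the probability space and the controls of the diffusion.

\begin{lem}\label{lem:couple}
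Let $(x_0,\ell_0)\in S_h$ and $\alpha(0)=\ell_0$. With each admissible control $C$ one can associate an adapted step process $X$ on the grid, with $X(0)=x_0$, so that the following hold.
\begin{itemize}
\item[\rm(a)] Put $\widehat\tau=\inf\{t\ge0:X(t)\le\xi\}$ and
\[
\widehat J(C)=\E\int_0^{\widehat\tau}e^{-\delta t}F(X(t),\alpha(t),C(t))\,dt .
\]
Then $|V^h(x_0,\ell_0)-\inf_C\widehat J(C)|\le Kh$.
\item[\rm(b)] If $I$ solves \eqref{sde} with the same control and $I(0)=i\in[0,1]$, then for every $T<\infty$,
\[
\E\sup_{t\le T}|X(t)-I(t)|^2\le K_T\big(h+|x_0-i|^2\big).
\]
\end{itemize}
\end{lem}

Paths that are close need not have close exit times. The second lemma makes this harmless.

\begin{lem}\label{lem:thr}
For $(i,\ell)\in(\xi,1]\times\M$, the function $y\mapsto V_y(i,\ell)$ is continuous at $\xi$.
\end{lem}

Together they give \cite[Theorem 3.6]{TY}. Since $i$ need not lie on the grid, we allow any grid points tending to it. At or below the threshold, both value functions vanish.

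\begin{thm}\label{thm:main}
Assume {\rm(A)}. Let $(i,\ell)\in(\xi,1]\times\M$, and let $(x_h,\ell)\in S_h$ with $x_h\to i$ as $h\to0$. Then $V^h(x_h,\ell)\to V(i,\ell)$.
\end{thm}

\section{The Model with Vaccination}\label{sec:vac}

In the second model of \cite{TY}, the state is a point $z=(i,v)$ of the triangle $\mathcal T=\{i,v\ge0,\ i+v\le1\}$, where $v$ is the vaccinated fraction. The control $(c,p,q)$ ranges over $\U\times\mathcal V_p\times\mathcal V_q$, with $\mathcal V_p,\mathcal V_q\subset[0,1]$ nonempty and compact. The two coordinates obey $dI=b_1\,dt+g\,dw$ and $d\mathfrak V=b_2\,dt$. Here, with $s=(1-i-v)^+$ and constants $\varepsilon_\ell\ge0$,
\[
b_1=i(\lambda_\ell s-\mu_\ell-\gamma_\ell-c),\qquad b_2=\mu_\ell q+ps-(\mu_\ell+\varepsilon_\ell)v,\qquad g=\sigma_\ell si,\qquad a=g^2 .
\]
We use these formulas on the unit square and extend them to the plane by projection onto the square. The triangle is invariant, since each of $-I$, $-\mathfrak V$, and $I+\mathfrak V-1$ has no noise and nonpositive drift while it is positive. We keep (A), with $F$ now a continuous nonnegative function of $(i,\ell,c,p,q)$, and define $\tau_y$, $V_y$, and $V$ as before.

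The chain lives on the square grid. It moves $i$ by $\pm h$ at the rates $\beta_\pm=a/(2h^2)+b_1^\pm/h$ and moves $v$ by $\pm h$ at the rates $b_2^\pm/h$. The latter rates are also added to $1/\Delta t$. On $\mathcal T$ this is the scheme of \cite[(4.7)]{TY}. That scheme can step across the line $i+v=1$, and the positive part in $s$ specifies how it continues.

Let $\bar c=\max\U$. We consider the following condition, which is of the type used in \cite{BSY}.
\begin{itemize}
\item[(B)] For all $\ell\in\M$ and $v\in[0,1-\xi]$, either $a(\xi,v,\ell)>0$ or $b_1(\xi,v,\ell,\bar c)<0$.
\end{itemize}

\begin{thm}\label{thm:vac}
Let $z=(i,v)\in\mathcal T$ with $i>\xi$, let $\ell\in\M$, and let $z_h\to z$ be grid points. Then $V^h(z_h,\ell)\to V(z,\ell)$, provided that $y\mapsto V_y(z,\ell)$ is continuous at $\xi$. For fixed $(z,\ell)$, this holds for all but countably many $\xi\in(0,i)$. It also holds whenever {\rm(B)} is satisfied.
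\end{thm}

Condition (B) holds if $\bar c>0$ and every regime has $\sigma_\ell\ne0$ or $\lambda_\ell(1-\xi)<\mu_\ell+\gamma_\ell+\bar c$. This covers the numerical example with vaccination in \cite{TY}. In \cite[Theorem 4.2]{TY}, convergence is stated with no restriction. Example \ref{ex:fail} shows that it can fail in that generality.

\section{Examples}\label{sec:ex}

In both examples, $F\equiv1$. Neither is used in the proofs.

\begin{exm}\label{ex:jump}
In the model \eqref{sde}, suppose that $\sigma_\ell=0$ and $b(\xi,\ell,\bar c)\ge0$ for some $\ell$. Starting from $(i,\ell)$ with $i>\xi$, no control reaches $\xi$ before the first switch. Hence $V(i,\ell)\ge1/(\delta+\nu_\ell)$, although $V(\xi,\ell)=0$. Theorem \ref{thm:main} thus includes cases in which the boundary value is not attained continuously.
\end{exm}

\begin{exm}\label{ex:fail}
In the model with vaccination, take one regime, let all control sets be $\{0\}$, and let $\sigma=\mu=0$, $\lambda=\varepsilon=1$, $\gamma=1/2$. The state $z(t)=(i(t),v(t))$ solves
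\[
\dot i=iu,\qquad \dot v=-v,\qquad\text{where } u=\tfrac12-i-v .
\]
Start from $z(0)=(1/4,1/2)$. Then $u(0)<0$, and $\dot u=v-iu>0$ whenever $u\le0$. We cannot have $u\le0$ forever, since then $i\le1/4$ and $v\to0$. So $u$ changes sign exactly once, at a time $t_0>0$, where $i$ has a strict global minimum. Choose $\xi=i(t_0)$. Then $V(z(0))=\int_0^{t_0}e^{-\delta t}dt$.

Let $1/h$ be a multiple of $4$. Let $Z^h$ be the continuous-time chain with generator $\LL_h$ started at $z(0)$, and let $\tau^h$ be its hitting time of $\{i\le\xi\}$. This chain never leaves $\mathcal T$, so our convention outside $\mathcal T$ plays no role. By \eqref{gen} below and Dynkin's formula,
\[
V^h(z(0))=\E\int_0^{\tau^h}e^{-\delta t}dt+O(h).
\]
The $j$th coordinate of $Z^h$ jumps by $\pm h$ at rate $b_j^\pm/h$, and $b=(b_1,b_2)$ is a polynomial on $\mathcal T$. For chains of this form, with continuous rate functions and a $C^1$ drift, Kurtz's central limit theorem \cite[Chapter 11, Theorem 2.3]{EK} states that the process $(Z^h-z)/\sqrt h$ converges in law to the solution of
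\[
d\Gamma=\nabla b(z(t))\,\Gamma\,dt+\operatorname{diag}\big(|b_1(z(t))|^{1/2},|b_2(z(t))|^{1/2}\big)\,d\widetilde w,\qquad\Gamma(0)=0,
\]
where $\widetilde w$ is a planar Brownian motion. The diagonal matrix is invertible for $t<t_0$. Hence $\Gamma_1(t_0)$ is a centered Gaussian variable of positive variance.

For small $\eta>0$, the difference $i(t)-\xi$ is bounded away from zero outside $(t_0-\eta,t_0+\eta)$. Therefore $\P(\tau^h\le t_0-\eta)\to0$, and
\[
\liminf_{h\to0}\P(\tau^h>t_0+1)\ge\P\big(\Gamma_1>0\text{ on }[t_0-\eta,t_0+\eta]\big).
\]
The right side tends to $1/2$ as $\eta\to0$. Along these meshes, then,
\[
\liminf_{h\to0}V^h(z(0))\ge V(z(0))+\frac12\int_{t_0}^{t_0+1}e^{-\delta t}dt>V(z(0)).
\]
\end{exm}

\section{Further Remarks}\label{sec:fur}

The two lemmas use different features of the problem. Lemma \ref{lem:couple} does not depend on the particular form of the SIS coefficients. It uses that they are bounded and Lipschitz, that the noise is uncontrolled and enters one coordinate, and that the switching rates are constant. Lemma \ref{lem:thr} uses that the target has a single boundary point, so that each regime either can or cannot cross it. With vaccination, the boundary is a segment, and one regime may cross part of it while being tangent elsewhere. We have not studied the sharp rate of convergence of the value functions.

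\appendix

\section{Proofs of Results}

\para{Proof of Lemma \ref{lem:couple}.}

\step{Construction.} Put $\kappa=2L+\delta+\max_\ell\nu_\ell$ and $T_0=0$. Suppose that $X$ has been defined up to a finite stopping time $T_n$. Write $(x,\ell)=(X(T_n),\alpha(T_n))$, $\E_n=\E[\,\cdot\,|\F(T_n)]$, and
\[
a=a(x,\ell),\qquad Q=a+\kappa h,\qquad r=h/\sqrt Q .
\]
Let $W(s)=w(T_n+s)-w(T_n)$, with the sign reversed if $g(x,\ell)<0$, so that $g(x,\ell)\,dw=\sqrt a\,dW$. Let $\theta$ be the first $s>0$ at which $|W(s)|=r$ or $\alpha(T_n+s)\ne\ell$. Almost surely these do not occur together. Set $T_{n+1}=T_n+\theta$ and $A_\pm=\{W(\theta)=\pm r\}$. For a function $\varphi$ of the state and the control, write
\[
\langle\varphi\rangle=\E_n\int_0^\theta e^{-\delta s}\varphi(x,\ell,C(T_n+s))\,ds,\qquad D=\langle1\rangle\le\E_n\theta\le r^2 .
\]
We have $\E_ne^{-\delta\theta}=1-\delta D$. Since $\alpha$ jumps to $k\ne\ell$ at rate $\Lambda_{\ell k}$,
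\begin{equation}\label{switch}
\E_n[e^{-\delta\theta};\,\alpha(T_{n+1})=k]=\Lambda_{\ell k}D .
\end{equation}
By the symmetry of $W$, and because $1\ge D/r^2=(a/h^2+\kappa/h)D$,
\begin{equation}\label{room}
\E_n[e^{-\delta\theta};A_\pm]=\frac{1-(\delta+\nu_\ell)D}{2}\ge\Big(\frac a{2h^2}+\frac Lh\Big)D\ge\langle\beta_\pm\rangle .
\end{equation}
The function $s\mapsto\E_n[e^{-\delta\theta};A_\pm,\ \theta\le s]$ is determined by $(x,\ell)$, is continuous, and vanishes at $0$. By \eqref{room}, there is a least $s_\pm\in[0,\infty]$ at which it equals $\langle\beta_\pm\rangle$. These deadlines are $\F(T_n)$-measurable. Keep $X=x$ on $[T_n,T_{n+1})$ and put $X(T_{n+1})=x+\Delta X$, where
\[
\Delta X=\pm h\ \text{ on }A_\pm\cap\{\theta\le s_\pm\},\qquad\Delta X=0\ \text{ otherwise.}
\]
Then $X$ is adapted, and
\begin{equation}\label{rates}
\E_n[e^{-\delta\theta};\,\Delta X=\pm h]=\langle\beta_\pm\rangle .
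\end{equation}
In particular, $X$ stays on the grid. Also $T_n\to\infty$, since $r$ is bounded away from zero for fixed $h$, $w$ is continuous, and $\alpha$ has finitely many jumps in bounded time intervals.

\step{Part (a).} The processes $X$ and $\alpha$ never jump together. So \eqref{switch} and \eqref{rates} give
\[
\E_n\big[e^{-\delta\theta}V^h(X(T_{n+1}),\alpha(T_{n+1}))\big]-V^h(x,\ell)=\langle\LL_hV^h-\delta V^h\rangle .
\]
Multiply by $e^{-\delta T_n}\mathbf 1_{\{T_n<\widehat\tau\}}$, take expectations, and sum over $n$. As $V^h$ is bounded and vanishes for $x\le\xi$, we obtain
\begin{equation}\label{dynkin}
V^h(x_0,\ell_0)=\E\int_0^{\widehat\tau}e^{-\delta t}\big(\delta V^h-\LL_h^{C(t)}V^h\big)(X(t),\alpha(t))\,dt .
\end{equation}
For $x>\xi$, equation \eqref{dp} says that
\[
\frac{e^{\delta\Delta t}-1}{\Delta t}V^h-\LL_h^cV^h\le e^{\delta\Delta t}F\qquad\text{for all }c\in\U,
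\]
with equality at a minimizer $c=c^h(x,\ell)$. Since $\Delta t\le h$ and $0\le V^h\le K$,
\begin{equation}\label{gen}
\delta V^h-\LL_h^cV^h\le F+Kh\ \text{ for all }c,\qquad
\delta V^h-\LL_h^cV^h\ge F-Kh\ \text{ for }c=c^h(x,\ell).
\end{equation}
The first inequality and \eqref{dynkin} give $V^h(x_0,\ell_0)\le\widehat J(C)+Kh$ for every $C$. To use the second, define $C$ along with $X$, by setting $C=c^h(X(T_n),\alpha(T_n))$ on $[T_n,T_{n+1})$, with $c^h=0$ for $x\le\xi$. This is possible because $T_{n+1}$ does not depend on the control after $T_n$, and step $n$ uses only its values on this interval. The resulting control is admissible, and $V^h(x_0,\ell_0)\ge\widehat J(C)-Kh$.

\step{Part (b).} We measure the failure of $X$ to solve \eqref{sde} by
\[
R(t)=\int_{(0,t]}e^{-\delta s}\big[dX-b(X,\alpha,C)\,ds-g(X,\alpha)\,dw\big].
\]
By \eqref{rates}, $\E_n[e^{-\delta\theta}\Delta X]=h\langle\beta_+-\beta_-\rangle=\langle b\rangle$. Hence the sequence $R(T_n)$ is a martingale. Put
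\[
G_n=\int_{T_n}^{T_{n+1}}e^{-\delta t}dt,\qquad H_n=e^{-\delta T_{n+1}}\big(\Delta X-\sqrt a\,W(\theta)\big).
\]
Integrating $e^{-\delta s}dW$ by parts, and using $|\sqrt a\,W|\le h$ on $[0,\theta]$, we get
\begin{equation}\label{incr}
|R(T_{n+1})-R(T_n)|\le|H_n|+KG_n,\qquad\sup_{T_n\le t<T_{n+1}}|R(t)-R(T_n)|\le h+KG_n .
\end{equation}
Because $X$ moves only in the direction of $W(\theta)$, equation \eqref{rates} gives
\[
\E_n[e^{-\delta\theta}(\Delta X)^2]=\langle a+h|b|\rangle\le QD,\qquad
\E_n[e^{-\delta\theta}\Delta X\,W(\theta)]=hr\langle\beta_++\beta_-\rangle\ge\frac{aD}{\sqrt Q}.
\]
It\^o's formula gives $\E_n[e^{-\delta\theta}W(\theta)^2]\le D$. Since $\sqrt{a/Q}\ge a/Q$, it follows that
\begin{equation}\label{key}
\E_n\Big[e^{-\delta\theta}\big(\Delta X-\sqrt a\,W(\theta)\big)^2\Big]\le\Big(Q+a-\frac{2a^2}Q\Big)D=(Q-a)\Big(1+\frac{2a}Q\Big)D\le3\kappa hD .
\end{equation}
Next, on $\{\theta>s\}$ the conditional mean of $\theta-s$ given $\F(T_n+s)$ is at most $r^2\le h$. Thus
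\[
\E_n\Big(\int_0^\theta e^{-\delta s}ds\Big)^2\le2\,\E_n\int_0^\theta e^{-\delta s}(\theta-s)\,ds\le2hD .
\]
The last two estimates show that $\E(H_n^2+G_n^2)\le Kh\,\E[e^{-\delta T_n}D]=Kh\,\E G_n$. As $\sum_nG_n=1/\delta$, Doob's inequality and \eqref{incr} yield
\[
\E\sup_{t\ge0}R(t)^2\le Kh^2+K\sum_n\E(H_n^2+G_n^2)\le Kh .
\]
Finally, $b$ and $g$ are Lipschitz, so the bounded process $Y(t)=e^{-\delta t}(X(t)-I(t))$ satisfies
\[
Y(t)=x_0-i+R(t)+\int_0^tu_1\,ds+\int_0^tu_2\,dw\qquad\text{with }|u_1|+|u_2|\le K|Y| .
\]
By the Cauchy--Schwarz and Doob inequalities, $m(t)=\E\sup_{s\le t}Y(s)^2$ obeys
\[
m(t)\le K(h+|x_0-i|^2)+K_T\int_0^tm(s)\,ds,\qquad t\le T .
\]
Gronwall's inequality proves (b). \hfill$\Box$

\para{Proof of Lemma \ref{lem:thr}.}
Recall that $\bar c=\max\U$, and let
\[
\M_0=\{k\in\M:\ a(\xi,k)>0\ \text{ or }\ b(\xi,k,\bar c)<0\}.
\]
Choose $N>0$ so that $b(\xi,k,\bar c)<Na(\xi,k)$ for all $k\in\M_0$. By continuity, there are $d>0$ and a positive multiple $\phi$ of the increasing function $x\mapsto-e^{-2Nx}$ such that
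\begin{equation}\label{barrier}
b(x,k,\bar c)\phi'(x)+\tfrac12a(x,k)\phi''(x)\le-1\qquad\text{for }|x-\xi|\le d,\ k\in\M_0 .
\end{equation}
Let $0<\rho<\min\{d,\xi,i-\xi\}$. Given a control $C$ with state $I$, put
\[
\zeta=\inf\{t\ge0:\ I(t)\le\xi+\rho,\ \alpha(t)\in\M_0\}.
\]
Let $C'$ equal $C$ before $\zeta$ and $\bar c$ from $\zeta$ on, and let $I'$ be its state. We estimate the parts of $J_{\xi-\rho}(C')$ incurred before and after $\zeta$.

\step{Before $\zeta$.} Suppose that $I$ first reaches $\xi+\rho^2$ at a time $t<\zeta$. Let $s<t$ be the last time before $t$ at which $I=\xi+\rho$. On $[s,t]$ the regime lies outside $\M_0$. There is then no noise, and
\[
\dot I\ge b(I,\alpha,\bar c)\ge-L(I-\xi).
\]
Hence $\rho^2\ge\rho e^{-L(t-s)}$. This shows that $\tau_{\xi+\rho^2}\ge\min\{\zeta,\,L^{-1}\log(1/\rho)\}$. The expected cost before $\zeta$ is therefore at most $J_{\xi+\rho^2}(C)+\|F\|\rho^{\delta/L}/\delta$.

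\step{After $\zeta$.} Cost is incurred only on $B=\{\zeta<\tau_{\xi-\rho}\}\in\F(\zeta)$. On this event, $|I(\zeta)-\xi|\le\rho$ and $\alpha(\zeta)\in\M_0$. Let $\zeta'$ be the first time after $\zeta$ at which $I'$ leaves $(\xi-\rho,\xi+d)$ or $\alpha$ jumps. Apply It\^o's formula and \eqref{barrier} up to $\zeta'\wedge(\zeta+t)$, and let $t\to\infty$. This gives
\[
\E[\zeta'-\zeta;B]+\E[\phi(I'(\zeta'))-\phi(\xi-\rho);B]\le\phi(\xi+\rho)-\phi(\xi-\rho)\le K\rho .
\]
Both terms on the left are nonnegative. The bound on the second shows that $\P(B,\ I'(\zeta')=\xi+d)\le K\rho$. The bound on the first shows that
\[
\P(B,\ \alpha\text{ jumps at }\zeta')\le\max_k\nu_k\;\E[\zeta'-\zeta;B]\le K\rho .
\]
On the rest of $B$, we have $I'(\zeta')=\xi-\rho$, and the cost stops. The expected cost after $\zeta$ is thus at most $\|F\|\big(\E[\zeta'-\zeta;B]+K\rho/\delta\big)\le K\rho$.

Adding the two parts and taking the infimum over $C$, we find
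\[
0\le V_{\xi-\rho}(i,\ell)-V_{\xi+\rho^2}(i,\ell)\le K\big(\rho+\rho^{\delta/L}\big).
\]
Since $V_y$ is monotone in $y$, the lemma follows. \hfill$\Box$

\para{Proof of Theorem \ref{thm:main}.}
Fix $0<\eta\le\rho<\xi$ and $T<\infty$, and apply Lemma \ref{lem:couple} with $x_0=x_h$. On the event $\{\sup_{t\le T}|X(t)-I(t)|\le\eta\}$,
\[
\tau_{\xi+\rho}\wedge T\le\widehat\tau\wedge T\le\tau_{\xi-\rho}\wedge T .
\]
Let $\omega$ be a modulus of continuity of $F$ in its first variable, uniform in the others. Since $F\ge0$, part (b) and Chebyshev's inequality give, for every control $C$,
\[
J_{\xi+\rho}(C)-e_h\le\widehat J(C)\le J_{\xi-\rho}(C)+e_h,\qquad
e_h=\frac{\omega(\eta)+\|F\|e^{-\delta T}}{\delta}+K_T\frac{h+|x_h-i|^2}{\eta^2}.
\]
Take the infimum over $C$ and use part (a). Letting first $h\to0$, and then $\eta\to0$ and $T\to\infty$, we obtain
\begin{equation}\label{sandwich}
V_{\xi+\rho}(i,\ell)\le\liminf_{h\to0}V^h(x_h,\ell)\le\limsup_{h\to0}V^h(x_h,\ell)\le V_{\xi-\rho}(i,\ell).
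\end{equation}
Now let $\rho\to0$ and apply Lemma \ref{lem:thr}. \hfill$\Box$

\para{Proof of Theorem \ref{thm:vac}.}
Let $L\ge1$ be a bound and a Lipschitz constant for $b_1,b_2,g$. In the construction for Lemma \ref{lem:couple}, take $\kappa=4L+\delta+\max_\ell\nu_\ell$. Then \eqref{room} improves to
\[
\E_n[e^{-\delta\theta};A_\pm]\ge\langle\beta_\pm+b_2^\pm/h\rangle .
\]
So there are second deadlines $s'_\pm\ge s_\pm$ with $\E_n[e^{-\delta\theta};A_\pm,\ s_\pm<\theta\le s'_\pm]=\langle b_2^\pm/h\rangle$. On these events, move the second coordinate by $\pm h$. At most one of the two coordinates and the regime changes at each step, so \eqref{dynkin}, \eqref{gen}, and part (a) hold as before. The increment $\Delta X_2$ of the second coordinate satisfies
\[
\E_n[e^{-\delta\theta}\Delta X_2]=\langle b_2\rangle,\qquad\E_n[e^{-\delta\theta}(\Delta X_2)^2]\le LhD .
\]
These are the martingale property and the estimate \eqref{key} for a coordinate without noise. Hence part (b) holds, and so does \eqref{sandwich}, with $z_h,z$ in place of $x_h,i$. This proves convergence at the continuity points of $y\mapsto V_y(z,\ell)$. Being monotone, this function has at most countably many discontinuities.

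Now assume (B). For each $k\in\M$, the sets $\{v:b_1(\xi,v,k,\bar c)<Na(\xi,v,k)\}$ are open, increase with $N$, and cover $[0,1-\xi]$. By compactness, one $N$ serves for all $v$ and $k$. For some $d>0$, inequality \eqref{barrier}, with $b_1$ in place of $b$, then holds in every regime at all points of $\mathcal T$ whose first coordinate is within $d$ of $\xi$. Repeat the proof of Lemma \ref{lem:thr} with $\M_0=\M$, changing only the component $c$ of the control. Here $\zeta=\tau_{\xi+\rho}\le\tau_{\xi+\rho^2}$, so the estimate before $\zeta$ is immediate. The estimate after $\zeta$ is unchanged. Thus $y\mapsto V_y(z,\ell)$ is continuous at $\xi$. \hfill$\Box$

\end{document}
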